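\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp Convergence Rates of Blockchain Mining Games:\\ A Renewal Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary analysis of a mining strategy is informative only if the game gets close to stationarity in a reasonable time. Jofr\'e, Pardo, Salas, Verdugo and Verschae studied this issue for two players under immediate release. One player is honest, and the other has hash power $p$ and never trails by more than $g$ blocks. They proved that the resulting Markov chain mixes in $O(g\,p^{-g})$ turns.

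We determine the worst-case mixing time over all threshold capitulation policies in this model, for every $p\in(0,1)$ and up to factors that depend only on $p$. With $q=1-p$, its order is $(q/p)^g$ for $p<1/2$, $g^6/\ln^3 g$ for $p=1/2$, $\min\{(p/q)^g,g^{\kappa}p^{-\xi g}\}$ for $1/2<p<3/4$, and $p^{-g}$ for $p\ge 3/4$. Here $\xi<1$ and $\kappa$ are explicit functions of $p$. For $p\neq1/2$ we also find the joint dependence on $g$ and on the deficit $s$ with which the strategic player restarts after giving up a branch. In particular, when $s=0$ the worst case has order $g^3$ for a minority miner and order $g$ for a majority miner. Finally, we give explicit bounds for $s=0$ and $p\geq 1/2$. At $p=0.6$ they raise the largest gap certified to mix within $10^4$ turns, at accuracy $10^{-3}$, from $8$ to $965$.
\end{abstract}

\section{Introduction}

Strategic mining in Bitcoin \cite{Nakamoto} is usually evaluated through long-run averages \cite{EyalSirer,KKKT,SSZ}. Block rewards and hash powers, however, stay constant only for a limited time. It is therefore important to know how long a mining game takes to forget its initial state.

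Jofr\'e, Pardo, Salas, Verdugo and Verschae \cite{JPSVV} posed this as a question about mixing times. In their setting a strategic player, who finds each block with probability $p$, faces an honest player. The strategic player may keep working on a branch that trails by at most $g$ blocks. After giving up a branch, this player starts a new one $s$ blocks below the tip. Their main convergence result \cite[Theorem 1]{JPSVV} is
\begin{equation}\label{eq:old}
\tmix(\varepsilon)\le\left\lceil\frac{\ln\varepsilon}{\ln(1-p^{g+1})}\right\rceil(g+1),
\end{equation}
which has order $g\,p^{-g}$ for fixed $p$ and $\varepsilon$. They also give a policy whose mixing time is exponential when $p=4/5$ \cite[Theorem 2]{JPSVV}.

The bound \eqref{eq:old} comes from waiting for $g+1$ consecutive blocks of the strategic player. It leaves open whether exponential mixing times occur for other hash powers, what the correct base is, and whether a large tolerance $g$ is by itself an obstacle to convergence. The last point matters for the case study in \cite[Section 5]{JPSVV}, where large tolerances had to be set aside because \eqref{eq:old} did not cover them.

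\subsection{Our Contribution}

We answer these questions for threshold policies, which are the policies that satisfy the rationality condition of \cite[Section 4]{JPSVV}. Theorem~\ref{thm:main} gives matching upper and lower bounds for the worst-case mixing time, with constants that depend only on $p$. Table~\ref{tab:main} summarizes the result. The order $g\,p^{-g}$ is never attained: it is too large by an exponential factor when $p<3/4$, and by a factor $g$ when $p\ge3/4$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
hash power & worst case for given $g$ & worst case for given $g$ and $s$\\ \hline\hline
$0<p<1/2$ & $(q/p)^g$ & $g+(g-s)^3+(g-s)(q/p)^s$\\
$p=1/2$ & $g^6/\ln^3(g+1)$ & not determined here\\
$1/2<p<3/4$ & $\min\{(p/q)^g,\ g^{\kappa}p^{-\xi g}\}$ & $g+\min\{(p/q)^g,\ (s+1)^{\kappa}p^{-\xi s}\}$\\
$3/4\le p<1$ & $p^{-g}$ & $g+p^{-s}$
\end{tabular}
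\caption{Order of the worst-case mixing time of threshold policies, for fixed $p$ and $q=1-p$. The constants $\xi\in(0,1)$ and $\kappa>0$ are defined in \eqref{eq:xi}.}
\label{tab:main}
\end{table}

Exponential mixing times thus occur for every $p\ne1/2$, and they require a deep restart: if $s=O(\ln g)$, every threshold policy mixes in time polynomial in $g$. The cause differs on the two sides of $1/2$. A minority miner can make the chain almost periodic, while a majority miner can split it into two regions that rarely communicate. At $p=1/2$ every threshold policy mixes in polynomial time.

Our approach is to cut the game at the capitulations of the strategic player, which form a renewal process (Section~\ref{sec:renewal}). The main difficulty is that a threshold can be an arbitrary function of the length of the player's branch, so the law of a cycle has no usable formula. We show that, whatever the threshold, this law overlaps with a bounded translate of itself. The theorem is proved in Section~\ref{sec:convergence}. Section~\ref{sec:case} gives bounds with explicit constants for $s=0$ and $p\ge1/2$.

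\subsection{Related Literature}

Selfish mining goes back to Eyal and Sirer \cite{EyalSirer}. The immediate-release game, and the description of a strategy by its capitulation states and a restart state, are due to Kiayias et al.~\cite{KKKT}. Mining on a trailing branch was studied by Nayak et al.~\cite{Nayak}, and through gambler's ruin by Grunspan and P\'erez-Marco \cite{GPM}. Work on optimal policies \cite{SSZ,Lee} and on incentive compatibility \cite{Sakurai} concerns revenues and not mixing. The closest work is \cite{JPSVV}, and we know of no later improvement of \eqref{eq:old}. Our slow policies for $p>1/2$ generalize the example in \cite[Theorem 2]{JPSVV}, and Section~\ref{sec:case} uses the coupling behind \eqref{eq:old}.

Renewal theory is a classical route to convergence rates; see Baxendale \cite{Baxendale} and the references there. The extraction of fair coins from a sum of independent variables in Lemma~\ref{lem:shift} is a known device, due in essence to Mineka \cite{Mineka}; see also Mattner and Roos \cite{MattnerRoos}. Slow convergence of nearly periodic chains was analyzed by Wilmer \cite{Wilmer}.

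\section{Preliminaries: The Mining Chain}\label{sec:prelim}

At each turn, independently of the past, player 1 finds a block with probability $p\in(0,1)$ and player 2 finds it with probability $q=1-p$. We record these outcomes by the letters $\sW$ and $\sL$, and we put $\delta=|p-q|$. Blocks are published at once, and player 2 follows the honest Frontier strategy. A state is a pair $(a,b)$ with $0\le a\le b$, the lengths of the branches of players 1 and 2. We call $a$ its \emph{column} and $b-a$ its \emph{gap}.

\begin{definition}
A threshold policy is a pair $(\theta,s)$ with $\theta:\N\to\N$ and $s\in\N=\{0,1,\dots\}$. With $o=(0,0)$ and $z=(0,s)$, its transitions are
\[
(a,b)\xrightarrow{\ \sW\ }\begin{cases}(a+1,b)&\text{if }a<b,\\ o&\text{if }a=b\quad\text{(a victory)},\end{cases}
\qquad
(a,b)\xrightarrow{\ \sL\ }\begin{cases}(a,b+1)&\text{if }b<\theta(a),\\ z&\text{if }b\ge\theta(a)\quad\text{(a capitulation)}.\end{cases}
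\]
For $g\ge1$ and $0\le s\le g$, the class $\calC(g,s)$ consists of the policies $(\theta,s)$ with $\theta(a)\le a+g$ for all $a$.
\end{definition}

This is the chain of \cite[Section 4]{JPSVV}. The rationality condition there asks that a player who persists at $(a,b)$ also persist at $(a,b')$ for $b'\le b$, which is the threshold form. The proof of \eqref{eq:old} does not use this condition, but ours does. We do not assume that $\theta$ is monotone. Up to changes at unreachable states, $\calC(g,s)$ is the set of such policies with restart $s$ and maximum gap tolerance at most $g$. A game of finite depth $d$ corresponds to $s\le d$ and $\theta\le d$; we allow any depth, finite or not.

Let $(X_t)$ be the chain on the set $\M$ of states reachable from $o$ and $z$, and let $P$ be its transition matrix. The word $\sW^{g+1}$ leads from every state to $o$, so there is a unique stationary distribution $\pi$ and \eqref{eq:old} holds. We write $\tmix(\varepsilon)$ for the least $t$ with $\sup_x\|P^t(x,\cdot)-\pi\|_{\TV}\le\varepsilon$, and $\tmix=\tmix(1/4)$. We recall from \cite[Chapter 4]{LevinPeres} that $\tmix(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\tmix$, and that
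\begin{align}
\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\TV}\le1-c&\quad\Longrightarrow\quad\tmix\le\lceil2/c\rceil t,\label{eq:up}\\
\|P^t(x,\cdot)-P^{t'}(y,\cdot)\|_{\TV}>1/2&\quad\Longrightarrow\quad\tmix>\min\{t,t'\}.\label{eq:low}
\end{align}
Throughout, the constants $c,C>0$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $p$.

\subsection{Rounds and Cycles}

A \emph{round} ends with a victory or a capitulation, and a \emph{cycle} ends with a capitulation. Let $R$ and $T$ be the times at which the first round and the first cycle end. We set
\[
\mu=\E_zT,\qquad H=\sup_{x\in\M}\E_xT,\qquad h=g-s+1,
\]
\[
\alpha=\P_o(\text{the first round ends in a capitulation}),\qquad
\beta=\P_z(\text{the first round ends in a victory}).
\]
Let $D_t$ be the gap of $X_t$. Let $S_t$ be the number of letters $\sL$ minus the number of letters $\sW$ in the first $t$ turns, and let $M_t=\max_{u\le t}(S_t-S_u)$. We use the gambler's ruin and ballot formulas for $S$ \cite[Chapters III and XIV]{Feller}, as well as Hoeffding's inequality $\P(\max_{u\le t}\pm(S_u-\E S_u)\ge x)\le e^{-x^2/2t}$.

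\begin{lemma}\label{lem:basic}
Every policy in $\calC(g,s)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $D_t=D_0+S_t$ for $t<R$, and $D_t=\max\{D_0+S_t,M_t\}$ for $t<T$. For all $t$, $(D_t-s)^+\le\max\{g+S_t,M_t\}$.
\item $\mu=\E_zR+\beta\,\E_oT$ and $\E_oT=\E_oR/\alpha$.
\item If $p<1/2$, then $H\lesssim g$, $\mu\lesssim h$, $\beta\le(p/q)^{s+1}$, and $\P_z(T>t)\le e^{-\delta^2t/8}$ for $t\ge2h/\delta$.
\item If $p=1/2$, then $H\le6g^2$, $\E_zR\le(s+1)(g+1)$ and $\E_oR\le g+1$.
\item If $p>1/2$, then $\E_{(a,b)}R\le(b-a+1)/\delta$, $H\lesssim g+1/\alpha$, $\alpha\gtrsim(q/p)^g$, $\P(M_t\ge j)\le(q/p)^j$, and $\P_z(R>t)\le e^{-\delta^2t/8}$ for $t\ge2s/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A letter $\sW$ sends the gap $D$ to $(D-1)^+$, and a letter $\sL$ sends it to $D+1$ or, in a capitulation, to $s$. Induction gives (i), and the strong Markov property and Wald's identity give (ii). By (i), $R$ is at most the exit time of $D_0+S_t$ from $[0,g]$, and the round ends in a capitulation if the exit is upwards. Also, $T$ is at most the time at which the reflected walk $\max\{D_0+S_t,M_t\}$ reaches $g+1$. For $p=1/2$ this time has mean at most $(g+1)(g+2)$. The remaining claims follow from gambler's ruin, Wald's identity and Hoeffding's inequality.
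\end{proof}

\section{A Renewal Model for the Mining Chain}\label{sec:renewal}

Let $T_1<T_2<\cdots$ be the capitulation times, and put $T_0=0$. The chain is at $z$ at each capitulation time, so the differences $T_{i+1}-T_i$, $i\ge1$, are independent and distributed as $T$ under $\P_z$. We measure how far this law is from being periodic by the \emph{overlaps}
\[
\eta_j=\P_z(T=j)+\sum_{m\ge1}\min\{\P_z(T=m),\P_z(T=m+j)\},\qquad j\ge1.
\]

\subsection{From Overlaps to Mixing}

Start the chain at $z$ and let $V_n=T_B$, where $B$ is an independent binomial variable with parameters $n$ and $1/2$. Let $\Delta_n(i)$ be the total variation distance between the laws of $V_n$ and $V_n+i$. By the triangle inequality, $\Delta_n$ is subadditive.

\begin{lemma}\label{lem:shift}
For all $n,j\ge1$ we have $\Delta_n(j)\le\sqrt{2/(n\eta_j)}$.
\end{lemma}

\begin{proof}
The variable $V_n$ is distributed as a sum of $n$ independent copies of a variable $\widetilde T$ that equals $0$ or $T$ with probability $1/2$ each. The weights $w(m)=\min\{\P(\widetilde T=m),\P(\widetilde T=m+j)\}$ add up to $\eta_j/2$, and $(w(m)+w(m-j))/2\le\P(\widetilde T=m)$. Hence, with probability $\eta_j/2$, a summand can be generated as a variable with law proportional to $w$, plus $j$ times an independent fair bit. The number $N$ of such summands is binomial with parameters $n$ and $\eta_j/2$. A sum of $N$ fair bits is at distance $\binom{N}{\lfloor N/2\rfloor}2^{-N}\le(N+1)^{-1/2}$ from its translate by one. Conditioning on everything except the bits gives $\Delta_n(j)^2\le\E[1/(N+1)]\le2/(n\eta_j)$.
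\end{proof}

We say that an integer $K\ge1$ is \emph{admissible} if $\E_z(T-K)^+\le\mu/32$. Every integer $K\ge32H$ is admissible, since $\E_z(T-K)^+=\sum_{t\ge0}\P_z(T>t+K)\le\sum_{t\ge0}\P_z(T>t)\,H/K$.

\begin{lemma}\label{lem:criterion}
If $K$ is admissible and $\Delta_n(i)\le1/8$ for all $0\le i\le K$, then $\tmix\lesssim H+K+n\mu$.
\end{lemma}

\begin{proof}
Let $N=\lceil32H\rceil$. Call a time $u\in\{0,\dots,N-1\}$ \emph{bad} if there is no capitulation in $[u,u+K]$. The number of bad times is at most $T_1+\sum_{i\ge1:\,T_i<N}(T_{i+1}-T_i-K)^+$. For any initial state, Wald's identity gives $\mu\,\E\#\{i\ge1:T_i<N\}\le N+H$. The expected number of bad times is thus at most $H+(N+H)/32\le N/15$. Consequently, for any two states $x,y$ there is $u<N$ with $\P_x(u\text{ is bad})+\P_y(u\text{ is bad})\le2/15$.

Let $t=K+\lceil4n\mu\rceil$, so that $\P(V_n>t)\le1/8$. For $0\le i\le K$, the strong Markov property shows that both $P^t(z,\cdot)$ and $P^{t-i}(z,\cdot)$ dominate the measure
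\[
\sum_{m\le t}\min\{\P(V_n=m),\P(V_n+i=m)\}\,P^{t-m}(z,\cdot).
\]
This measure has mass at least $3/4$, so the two laws are at distance at most $1/4$. Stopping at the first capitulation from time $u$ on, we get $\|P^{u+t}(x,\cdot)-P^t(z,\cdot)\|_{\TV}\le\P_x(u\text{ is bad})+1/4$, and likewise for $y$. The laws started at $x$ and $y$ are therefore at distance less than $2/3$ at time $u+t$, and hence at time $N+t$. We conclude by \eqref{eq:up}.
\end{proof}

\subsection{Overlaps of an Arbitrary Policy}

For a state $x$, let $\eta(x)=\sum_{m\ge1}\min\{\P_x(T=m),\P_x(T=m+1)\}$. The strong Markov property and the concavity of the minimum give, for every stopping time $\sigma$,
\begin{equation}\label{eq:stop}
\eta_1\ge\E_z[\eta(X_\sigma);\ \sigma<T].
\end{equation}
Since $\P_o(T=m+1)\ge p\,\P_o(T=m)$, we have $\eta(o)\ge p$, and so $\eta_1\ge p\beta$.

We will compare pairs of words. Consider a state $(a,b)$ with $a<b$, and let $r=\max\{1,\theta(a+1)+1-b\}$. The word $\sW\sL^r$ ends the cycle in exactly $r+1$ turns. The word $\sL^r\sW\sL$ either ends it within the first $r$ turns, or reaches $(a+1,b+r)$ and ends it at turn $r+2$. If $\theta(a+1)\le\theta(a)$, then fewer than $r$ letters $\sL$ cannot end the cycle, and the two lengths differ by exactly one. Hence
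\begin{equation}\label{eq:fork}
\theta(a+1)\le\theta(a)\quad\Longrightarrow\quad\eta((a,b))\ge pq^{r+1}.
\end{equation}

To use this comparison we need to control $r$. Let $G_a$ be the number of letters $\sL$ that come after exactly $a$ letters $\sW$. The variables $G_0,G_1,\dots$ are independent, with $\P(G_a=i)=pq^i$. Define
\begin{equation}\label{eq:columns}
Y_a=s+G_0+\dots+G_{a-1},\qquad r_a=\max\{1,\theta(a)+1-Y_a\},\qquad\tau=\inf\{a:G_a\ge r_a\}.
\end{equation}
As long as it lasts, the first round from $z$ enters column $a$ at the state $(a,Y_a)$. If it ends in a capitulation, it does so in column $\tau$, after a final run of exactly $r_\tau$ letters $\sL$. The next estimate holds uniformly in the threshold.

\begin{lemma}\label{lem:undershoot}
For every policy and every $r\ge1$, we have $\P(\tau<\infty,\ r_\tau=r)\le4r^2q^{r-1}$.
\end{lemma}

We prove Lemma~\ref{lem:undershoot} in the Appendix.

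\begin{lemma}\label{lem:short}
There is an integer $J$, depending only on $p$, such that every policy satisfies $\max_{j\le J}\eta_j\gtrsim1$.
\end{lemma}

\begin{proof}
Since $\eta_1\ge p\beta$, we may assume that $\beta<1/2$. Choose $J$ with $\sum_{r>J}4r^2q^{r-1}\le1/4$. By Lemma~\ref{lem:undershoot}, there is $r\le J$ such that, with probability at least $1/(4J)$, the first round from $z$ ends in a capitulation and $r_\tau=r$. If half of this probability comes from $\tau=0$, then $\eta_r\ge\P_z(T=r)\ge1/(8J)$.

Otherwise, the rounds of the form $u\sW\sL^r$ that end in a capitulation have total probability at least $1/(8J)$. For each of them, replace the suffix $\sW\sL^r$ by the prefix of $\sL^r\sW\sL$ that ends the cycle. This multiplies the probability of the word by at least $q$, and changes its length by a number in $\{-r,\dots,-1,1\}$. One of these $r+1$ changes accounts for a fraction at least $1/(r+1)$ of the probability. For a fixed change the replacement is injective. If $j\le J$ is the absolute value of this change, we get $\eta_j\ge q/(8J(J+1))$.
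\end{proof}

Dividing $i$ by the integer $j$ of Lemma~\ref{lem:short}, and using subadditivity and Lemma~\ref{lem:shift}, we find
\begin{equation}\label{eq:Delta}
\Delta_n(i)\le i\,\Delta_n(j)+J\Delta_n(1)\lesssim\big(i+\eta_1^{-1/2}\big)/\sqrt n.
\end{equation}
Together with Lemma~\ref{lem:criterion}, this gives the following bound.

\begin{corollary}\label{cor:renewal}
If $K$ is admissible, then $\tmix\lesssim H+\mu\,(K^2+1/\eta_1)$.
\end{corollary}

\begin{lemma}\label{lem:unit}
Every policy satisfies $\eta_1\gtrsim(p/q)^s$ if $p<1/2$, $\eta_1\gtrsim(s+1)^{-3}$ if $p=1/2$, and $\eta_1\gtrsim(s+1)^{-C}$ if $p>1/2$. Moreover, $\eta_1\ge q$ whenever $\theta(0)\le s$.
\end{lemma}

\begin{proof}
If $\theta(0)\le s$, then $\P_z(T=1)=q$. Assume from now on that $\theta(0)>s$. Put $\gamma(a)=\theta(a)-a$ and $A=\inf\{a:\gamma(a)\le s\}\ge1$. No capitulation occurs from a state of gap at most $s$ in a column $a<A$. This has two consequences for the chain started at $z$.

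First, suppose that $A<\infty$. Consider the event that $S_t\le0$ for $t\le2(A-1)$, that $S_{2(A-1)}=0$, and that the next letter is $\sL$. Its probability is $\frac1A\binom{2A-2}{A-1}(pq)^{A-1}q$. On this event the first round either ends in a victory or visits $(A-1,A+s)$. Since $\theta(A)\le A+s\le\theta(A-1)$, inequality \eqref{eq:fork} applies at this state with $r=1$. By \eqref{eq:stop},
\begin{equation}\label{eq:catalan}
\eta_1\gtrsim(4pq)^AA^{-3/2}.
\end{equation}
Second, let $E$ be the event that $S$ reaches $-(s+1)$ before $1$, using at most $A$ letters $\sW$. On $E$ the first round ends in a victory, so $\eta_1\ge p\,\P(E)$.

\emph{Case $p=1/2$.} The walk reaches $-(s+1)$ before $1$ with probability $1/(s+2)$, and the mean time to reach one of these points is $s+1$. If $A\ge2(s+2)^2$, Markov's inequality gives $\P(E)\ge1/(2(s+2))$. Otherwise we use \eqref{eq:catalan}.

\emph{Case $p<1/2$.} Let $\P'$ be the law with $p$ and $q$ exchanged, so that $\P(E)=(p/q)^{s+1}\P'(E)$. Under $\P'$, the walk never reaches $1$ with probability $1-p/q$. The number of letters $\sW$ that it needs to reach $-(s+1)$ is a sum of $s+1$ independent, identically distributed variables of mean $q/\delta<1/\delta$. By the law of large numbers, there is a constant $C_0$ such that $\P'(E)\ge(1-p/q)/2$ whenever $A\ge s/\delta+C_0$. For smaller $A$, \eqref{eq:catalan} gives $\eta_1\gtrsim(4pq)^{s/\delta}(s+1)^{-3/2}\gtrsim(p/q)^s$, because
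\[
\ln(4pq)-\delta\ln(p/q)=(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)>0.
\]

\emph{Case $p>1/2$.} Let $m=\lceil C_1(s+1)\rceil$ and $\rho=\lceil C_2\ln(s+2)\rceil$. Let $E'$ be the event that $S$ never reaches $1$, reaches $-(s+1)$ by time $m$, and satisfies $S_t-S_u\le\rho$ for all $u\le t\le m$. For suitable constants $C_1$ and $C_2$,
\[
\P(E')\ge1-q/p-(s+1)/(\delta m)-m(q/p)^{\rho}\gtrsim1.
\]
On $E'$ the first round ends by time $m$. Suppose that it ends in a capitulation, from a state of gap $D\le s$. The column of that state satisfies $\gamma\le D$, while $\gamma(0)>D$. Let $a+1$ be the first column with $\gamma(a+1)\le D$. Then $\gamma(a)>\gamma(a+1)$, that is, $\theta(a+1)\le\theta(a)$. The round moved from some state $(a,b)$ to $(a+1,b)$, and on $E'$ we have $b-(a+1)\ge D-\rho$. Thus $\theta(a+1)-b\le\rho$, and \eqref{eq:fork} gives $\eta((a,b))\ge pq^{\rho+2}$. If the round ends in a victory instead, the chain visits $o$, and $\eta(o)\ge p$. We apply \eqref{eq:stop} to the first visit to $\{x:\eta(x)\ge pq^{\rho+2}\}$ and obtain $\eta_1\gtrsim q^{\rho}\gtrsim(s+1)^{-C}$.
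\end{proof}

\section{Convergence Study for the Worst Policy}\label{sec:convergence}

Let $t^*(g,s)$ be the supremum of $\tmix$ over $\calC(g,s)$, and let $t^*(g)=\max_{0\le s\le g}t^*(g,s)$. For $p>1/2$, let $k(s)$ be the least $k\in\{0,\dots,s\}$ such that
\[
\binom{s+k}{k}q^s\ge1,
\]
with $k(s)=s$ if there is none.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$. For all integers $g\ge1$ and $0\le s\le g$, with constants that depend only on $p$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $p<1/2$, then $t^*(g,s)\asymp g+(g-s)^3+(g-s)(q/p)^s$.
\item If $p=1/2$, then $t^*(g)\asymp g^6/\ln^3(g+1)$.
\item If $p>1/2$, then $t^*(g,s)\asymp g+\min\{(p/q)^g,\ p^{-k(s)}\}$.
\end{enumerate}
The same estimates hold if the suprema are restricted to games of finite depth.
\end{theorem}

If $p\ge3/4$, then $k(s)=s$, because $\binom{2s}{s}<4^s$ for $s\ge1$. Now let $1/2<p<3/4$. The function $F(x)=(1+x)\ln(1+x)-x\ln x$ increases from $0$ to $\ln4$ on $[0,1]$, so we can define $\xi\in(0,1)$ and $\kappa$ by
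\begin{equation}\label{eq:xi}
F(\xi)=\ln(1/q),\qquad\kappa=\frac{\ln(1/p)}{2\ln(1+1/\xi)}.
\end{equation}
For $k/s$ near $\xi$, Stirling's formula gives $\ln\binom{s+k}{k}=sF(k/s)-\frac12\ln s+O(1)$. Since $F'(\xi)=\ln(1+1/\xi)$, it follows that
\begin{equation}\label{eq:k}
k(s)=\xi s+\frac{\ln(s+1)}{2\ln(1+1/\xi)}+O(1),\qquad p^{-k(s)}\asymp(s+1)^{\kappa}p^{-\xi s}.
\end{equation}
Maximizing over $s$ in Theorem~\ref{thm:main} gives the remaining entries of Table~\ref{tab:main}.

\begin{corollary}
We have $t^*(g)\asymp(q/p)^g$ for $p<1/2$, $t^*(g)\asymp\min\{(p/q)^g,g^\kappa p^{-\xi g}\}$ for $1/2<p<3/4$, and $t^*(g)\asymp p^{-g}$ for $p\ge3/4$.
\end{corollary}

We prove the upper bounds of Theorem~\ref{thm:main} in the next two subsections, for an arbitrary policy in $\calC(g,s)$. The lower bounds follow in Subsection~\ref{sec:lower}.

\subsection{Mixing Time without a Majority}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
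By the tail bound in Lemma~\ref{lem:basic}(iii), and since $\mu\ge1$, there is an admissible $K\lesssim h$. Corollary~\ref{cor:renewal} gives $\tmix\lesssim g+h^3+h/\eta_1$. If $s<g$, then $h\le2(g-s)$, and Lemma~\ref{lem:unit} gives $1/\eta_1\lesssim(q/p)^s$. If $s=g$, then $h=1$ and $\theta(0)\le s$, so $\eta_1\ge q$.
\end{proof}

For $p=1/2$, Corollary~\ref{cor:renewal} readily gives $O(g^6)$. To gain the logarithmic factor, we show that long cycles make victories likely, and that victories spread out the law of $T$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
By \eqref{eq:old} we may assume that $g$ is large. The integer $K_0=192g^2$ is admissible, and $1/\eta_1\lesssim g^3$ by Lemma~\ref{lem:unit}. Corollary~\ref{cor:renewal} gives $\tmix\lesssim g^4\mu$. We may therefore also assume that $\mu>g^2/\ln^3g$.

\emph{Case $\beta<g^{-1/10}$.} Let $\ell=\lceil40g^2/\ln g\rceil$ and $m=\lfloor\ell/3\rfloor$. With the notation of \eqref{eq:columns}, consider the events
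\[
E_1=\{\tau\ge m\},\qquad E_2=\{Y_{a+1}\le a\text{ for some }a<m\}.
\]
On $E_1\cap E_2$, the first round from $z$ ends in a victory. The condition $G_a\ge r_a$ is equivalent to $G_a\ge1$ and $Y_{a+1}>\theta(a)$, so both events are decreasing in the independent variables $G_a$. Such events are positively correlated by Harris' inequality \cite{Harris}, whence $\beta\ge\P(E_1)\P(E_2)$. By the moderate deviation estimate for the binomial law \cite[Chapter VII]{Feller},
\[
\P(E_2)\ge\P(S_m\le-(g+1))=e^{-(1+o(1))g^2/2m}=g^{-3/80+o(1)}\ge g^{-1/20}.
\]
If $R>\ell$, the column of $X_\ell$ is at least $(\ell-g)/2\ge m$, so $E_1$ occurs. Therefore
\[
\P_z(T>\ell)\le\beta+\P(E_1)\le2g^{-1/20}\quad\text{and}\quad\E_z(T-\ell)^+\le2g^{-1/20}H\le\mu/32.
\]
Thus $\ell$ is admissible and $\mu\le2\ell$. Corollary~\ref{cor:renewal} gives $\tmix\lesssim\ell^3$.

\emph{Case $\beta\ge g^{-1/10}$.} Let $\nu(t)=\P_z(\text{the first round ends in a victory and }T=t)$. This is a measure of mass $\beta$, equal to the convolution of $\P_z(\text{victory},R=\cdot)$ and $\P_o(T=\cdot)$. We bound each factor pointwise. By the ballot theorem and Stirling's formula,
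\[
\P_z(\text{victory},R=t)\le\frac{s+1}{t}\,\P(S_t=-(s+1))\lesssim\frac{s+1}{t^{3/2}}\,e^{-(s+1)^2/4t}\lesssim(s+1)^{-2}.
\]
Decomposing according to the start of the last round,
\[
\P_o(T=t)=\sum_{u<t}\P_o(X_u=o,T>u)\,\P_o(\text{capitulation},R=t-u)\le\alpha.
\]
Lemma~\ref{lem:basic} gives $g^2/\ln^3g<\mu\le(g+1)(s+1+1/\alpha)$. So $s+1$ or $1/\alpha$ is at least $cg/\ln^3g$, and in both cases $\max_t\nu(t)\le g^{-0.9}$.

By Markov's inequality, $\nu$ gives mass at least $g^{-0.1}/2$ to $[0,12g^{2.1}]$. Hence some interval $I$ of $w=\lceil g^{1.9}\rceil$ integers has $\nu(I)\gtrsim g^{-0.3}$, and
\[
1+2\sum_{j=1}^{w}\eta_j\ge\sum_{t,t'\in I}\min\{\nu(t),\nu(t')\}\ge\frac{\nu(I)^2}{\max_t\nu(t)}\gtrsim g^{0.3}.
\]
Since $\sum_jj^{-2}<2$, there is $j\le w$ with $j^2\eta_j\gtrsim g^{0.3}$. For $i\le K_0$, we divide $i$ by $j$ and apply \eqref{eq:Delta} to the remainder:
\[
\Delta_n(i)\le\frac{K_0}{j}\sqrt{\frac{2}{n\eta_j}}+\max_{i'<w}\Delta_n(i')\lesssim\frac{g^{1.85}+g^{1.9}}{\sqrt n}.
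\]
Lemma~\ref{lem:criterion} applies with $n\asymp g^{3.8}$ and gives $\tmix\lesssim g^{5.8}$.
\end{proof}

\subsection{Mixing Time with a Majority}

In this subsection $p>1/2$ and $k=k(s)$. Let $\zeta=\E_zR/\beta$. By Wald's identity, $\zeta$ is the mean time until the first victory from $z$, and in particular $\zeta\ge s+1$. Similarly, the mean time until the first capitulation from $o$ has order $1/\alpha$. We first bound the mixing time by the smaller of these two quantities, up to polynomial terms.

\begin{proposition}\label{prop:wells}
If $p>1/2$, every policy in $\calC(g,s)$ satisfies $\tmix\lesssim g+(s+1)^C+\min\{1/\alpha,\zeta\}$.
\end{proposition}

\begin{proof}
Suppose first that $\zeta\ge64/(\delta\alpha)$. Then $\beta\,\E_oT\le\beta/(\delta\alpha)\le\E_zR/64$. It follows that $\mu\lesssim s+1$, and that $\E_z(T-K)^+\le\E_z(R-K)^++\mu/64$ for every $K$. By the tail bound in Lemma~\ref{lem:basic}(v), there is an admissible $K\lesssim s+1$. Corollary~\ref{cor:renewal} and Lemma~\ref{lem:unit} give $\tmix\lesssim g+1/\alpha+(s+1)^C$, as required.

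Suppose now that $\zeta<64/(\delta\alpha)$. It suffices to prove that $\tmix\lesssim g+\zeta$. Choose $t_1\lesssim g$ with $\P(g+S_{t_1}>0)\le(1-q/p)/2$. By Lemma~\ref{lem:basic}(i) and (v), we have $\P_x(D_{t_1}\le s)\ge(1-q/p)/2$ for every $x$. From a state of gap at most $s$, the mean time until a victory is at most $(s+1)/\delta+\zeta\le(1+1/\delta)\zeta$. With probability at least $1/2$, such a victory thus brings the chain to $o$ within $t_2=\lceil2(1+1/\delta)\zeta\rceil$ turns.

We claim that $P^t(o,o)\gtrsim1$ for all $t\le t_2$. Since $\alpha\le q<1/2$ and $\alpha t_2\lesssim1$, we have $\P_o(T>t_2)\ge(1-\alpha)^{t_2}\ge c_0$ for a constant $c_0>0$. Fix a constant $j$ with $(q/p)^j\le c_0/2$. For $t\le j$ we have $P^t(o,o)\ge p^j$. For $j<t\le t_2$, Lemma~\ref{lem:basic}(i) gives
\[
\P_o(D_{t-j}<j)\ge\P_o(T>t_2)-\P(M_{t-j}\ge j)\ge c_0/2,
\]
and the word $\sW^j$ then leads to $o$. This proves the claim. Hence $P^{t_1+t_2}(x,o)\gtrsim1$ for every $x$, and we conclude by \eqref{eq:up}.
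\end{proof}

A policy cannot make both $1/\alpha$ and $\zeta$ very large. The state $(k,s)$ is reached from $z$ with probability $p^k$. When $k<s$, the paths that lead to it from $o$ have total probability of at least the same order. A round that visits this state must end in one way or the other, which suggests that $\alpha+\beta\gtrsim p^k$. The next proof refines this idea to account for the duration of the rounds.

\begin{proposition}\label{prop:tradeoff}
If $p>1/2$, every policy in $\calC(g,s)$ satisfies $\min\{1/\alpha,\zeta\}\lesssim p^{-k}$.
\end{proposition}

\begin{proof}
Since $\zeta\le(s+1)/(\delta p^{s+1})$, we may assume that $s$ is large. For a constant $c>0$, let $E_m$ be the event that at most $(q+c)m$ of the first $m$ letters are $\sL$. We claim that, for suitable constants $c,\epsilon>0$, either $\alpha\gtrsim p^k$ or
\begin{equation}\label{eq:claim}
\beta\gtrsim p^{k-cm}\,\P_z(\{R>m\}\cap E_m)\qquad\text{for all }0\le m\le\epsilon s.
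\end{equation}
Let us see why this suffices. The case $m=0$ of \eqref{eq:claim} gives $\beta p^{-k}\gtrsim1$. As $\P(E_m^{\mathrm c})\le e^{-2c^2m}$, we deduce that $\P_z(R>m)\lesssim e^{-c'm}\beta p^{-k}$ for $m\le\epsilon s$ and a constant $c'>0$. By monotonicity, the values $\epsilon s<m\le2s/\delta$ contribute $O(se^{-c'\epsilon s}\beta p^{-k})$ to $\E_zR=\sum_m\P_z(R>m)$. Larger values contribute $O(1)$ by Lemma~\ref{lem:basic}(v). So $\E_zR\lesssim\beta p^{-k}$, that is, $\zeta\lesssim p^{-k}$.

We turn to the claim. On $\{R>m\}\cap E_m$ we have $X_m=(m-j,s+j)$ with $0\le j\le(q+c)m$. If $p\ge3/4$, take $c=\delta/3$. Then $X_m$ has gap at most $s-cm=k-cm$, and a run of letters $\sW$ proves \eqref{eq:claim}.

Let $p<3/4$, and put $U(a,b)=\binom{a+b}{a}p^aq^b$. By \eqref{eq:k} we have $k/s\to\xi<1$, so $U(k,s)\ge p^k$ by the definition of $k$. When $b$ is large and $a/b$ is close to $\xi$, the quantities
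\[
\ln\frac{U(a+1,b)}{U(a,b)}=\ln\frac{p(a+b+1)}{a+1}\qquad\text{and}\qquad\ln\frac{U(a,b+1)}{U(a,b)}=\ln\frac{q(a+b+1)}{b+1}
\]
are close to $\lambda_1=\ln(p(1+\xi)/\xi)>0$ and $\lambda_2=\ln(q(1+\xi))<0$. The number $p\lambda_1+q\lambda_2$ is the relative entropy between Bernoulli laws with the distinct parameters $p>1/2$ and $\xi/(1+\xi)<1/2$, so it is positive. Fix $c<\min\{\lambda_1,p/2\}$ so small that
\[
(p-2c)(\lambda_1-c)+(q+c)(\lambda_2-c)\ge0.
\]
Consider the state $y=(a,b)=(k+\lceil(p-2c)m\rceil,\ s+j)$. For small $\epsilon$ and large $s$, the two logarithms above stay within $c$ of $\lambda_1$ and $\lambda_2$ along any monotone lattice path from $(k,s)$ to $y$. Hence $U(y)\ge U(k,s)\ge p^k$. We can also arrange that $m\le k$ and $a\le(1+\xi)b/2$.

By the ballot theorem, the monotone lattice paths from $o$ to $y$ along which the gap stays nonnegative have total probability $\frac{b-a+1}{b+1}U(y)\ge c_1p^k$, where $c_1=(1-\xi)/2$. When the chain starts at $o$ and reads such a word, its first round either ends in a capitulation or reaches $y$. Therefore
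\[
\alpha\ge c_1p^k\,\P_y(\text{the first round ends in a capitulation}).
\]
Unless $\alpha\ge c_1p^k/2$, a round started at any such $y$ thus ends in a victory with probability at least $1/2$. Finally, $y$ is reached from $X_m$ by $a-(m-j)\le k-cm+1$ consecutive letters $\sW$. This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
We combine Propositions~\ref{prop:wells} and~\ref{prop:tradeoff} with the bound $1/\alpha\lesssim(p/q)^g$ of Lemma~\ref{lem:basic}(v). The term $(s+1)^C$ is absorbed, since $s\le g$ and $k(s)$ grows linearly in $s$.
\end{proof}

\subsection{Slowly Mixing Policies}\label{sec:lower}

The polynomial lower bounds of orders $(g-s)^3$ and $g^6/\ln^3g$ come from policies whose cycles have almost constant length.

\begin{lemma}\label{lem:rigid}
Let $v\ge1$. If $\Var_z(T)\le v$ and $\mu^2\ge2048v$, then $\tmix\gtrsim\mu^3/v$.
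\end{lemma}

\begin{proof}
Start at $z$ and let $n=\lfloor\mu^2/(1024v)\rfloor-1\ge1$. By Chebyshev's inequality, with probability at least $7/8$ we have $|T_i-i\mu|<\mu/8$ for both $i=n$ and $i=n+1$. Put $t=\lfloor(n-1/4)\mu\rfloor$ and $t'=\lceil(n+1/4)\mu\rceil$. On this event there is a capitulation in $(t,t+\mu/2]$ and none in $(t',t'+\mu/2]$. The function $f(x)=\P_x(T\le\mu/2)$ thus satisfies $\E_zf(X_t)-\E_zf(X_{t'})\ge3/4$, and \eqref{eq:low} gives $\tmix>t$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Since $t^*(g,s)$ is a supremum, we may use a different policy for each term.

\emph{The term $g$, for every $p$.} Take $\theta(a)=a+g$ and $m=\lfloor g/2\rfloor$. For $t<m/2$, no capitulation occurs in the first $t$ turns from $o$ or from $(0,m)$. The gap at time $t$ is at most $t$ in the first case and at least $m-t>t$ in the second. Thus $\tmix\ge m/2$. Also $\tmix\ge1$, because $\M$ has more than one state. This settles, in addition, every case below in which the term considered is $O(g)$.

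\emph{The term $(g-s)(q/p)^s$, for $p<1/2$.} We may assume that $s<g$ and $(p/q)^{s+1}\le1/16$. Choose $g'\in\{g-1,g\}$ with $g'-s$ odd, and take $\theta(a)=a+g'$. A capitulation moves the gap from $g'$ to $s$. Hence every turn before the first victory changes the parity of the gap. A round from $z$ that ends in a capitulation lasts at least $g'-s+1\ge g-s$ turns. So the probability of a victory by time $t+1$ is at most $(1+t/(g-s))\beta$. For $t=\lfloor(g-s)(q/p)^{s+1}/16\rfloor$ this is at most $1/8$, by Lemma~\ref{lem:basic}(iii). The laws $P^t(z,\cdot)$ and $P^{t+1}(z,\cdot)$ are then at distance at least $3/4$, and $\tmix>t$.

\emph{The term $(g-s)^3$, for $p<1/2$.} Take $\theta(a)=(g-a)^+$, so that a letter $\sL$ causes a capitulation exactly when $a+b\ge g$. Start at $z$ and let $\Lambda$ be the last time at which $S_t<0$, with $\Lambda=0$ if there is none. Hoeffding's inequality gives $\P(\Lambda>i)\lesssim e^{-ci}$. By Lemma~\ref{lem:basic}(i), a victory at a time $t<T$ requires $S_t\le-(s+1)$, so $s<t\le\Lambda$. Let $u=0$ if there is no victory before $T$. Otherwise let $u$ be $s$ plus the time of the last one. In both cases $0\le u\le2\Lambda$, and $T$ is the time of the first letter $\sL$ after time $g-s+u$. Hence $T>g-s$, and a union bound over $u$ gives
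\[
\P_z(T>g-s+3i+1)\le\P(\Lambda>i)+(2i+1)p^i.
\]
Thus $\Var_z(T)\lesssim1$ and $\mu>g-s$. Lemma~\ref{lem:rigid} applies as soon as $g-s$ exceeds a constant.

\emph{The term $g^6/\ln^3g$, for $p=1/2$.} Let $g$ be large, $s=\lfloor g/2\rfloor$ and $\ell=\lfloor g^2/(200\ln g)\rfloor$. Take
\[
\theta(a)=\min\{a+g,\ (s+\ell-a)^+\}.
\]
Let $E$ be the event that $|S_t|<s$ for all $t\le2\ell$ and that some letter $\sL$ occurs in $(\ell,2\ell]$. Then $\P(E^{\mathrm c})\le2e^{-s^2/4\ell}+2^{-\ell}\le g^{-10}$. On $E$, the gap of the first round from $z$ stays strictly between $0$ and $g$, and $T$ is the time of the first letter $\sL$ after time $\ell$. Thus $T-\ell$ agrees on $E$ with a geometric variable of mean $2$. Since $H\le6g^2$, the Markov property gives $\P_z(T>12g^2i)\le2^{-i}$ for integers $i\geq 0$, and so $\E_z(T-\ell)^4\lesssim g^8$. By the Cauchy--Schwarz inequality, $\E_z(T-\ell)^2\lesssim1+\sqrt{g^8g^{-10}}\lesssim1$. Lemma~\ref{lem:rigid} gives $\tmix\gtrsim\ell^3$.

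\emph{The term $\min\{(p/q)^g,p^{-k}\}$, for $p>1/2$ and $k=k(s)$.} Take $\theta(a)=s$ for $a<k$ and $\theta(a)=a+g$ for $a\ge k$. A round from $z$ can end in a victory only if it begins with $\sW^k$, so $\beta\le p^k$. A round from $o$ can end in a capitulation only if it visits some $(a,s)$ with $a<k$, or if $S$ reaches $g+1$. Recall that $U(a,b)=\binom{a+b}{a}p^aq^b$. If $k\ge1$, the definition of $k$ gives $U(k-1,s)<p^{k-1}$. Moreover, $U(a+1,s)\ge2p\,U(a,s)$ for $a<s$. Since $2p>1$,
\[
\alpha\le\sum_{a<k}U(a,s)+(q/p)^{g+1}\lesssim p^k+(q/p)^g.
\]
Let $f(x)$ be the probability that a round started at $x$ ends in a victory. Turn $t+1$ belongs to one of the first $t+1$ rounds, so $\E_of(X_t)\ge1-(t+1)\alpha$ and $\E_zf(X_t)\le(t+1)\beta$. By \eqref{eq:low}, $\tmix+1\ge1/(2(\alpha+\beta))$.

\emph{Finite depth.} Each of these bounds comes from \eqref{eq:low}, applied to two laws at fixed times, started in column $0$. Replacing $\theta$ by $\min\{\theta,d\}$ leaves these two laws unchanged once $d$ is large enough.
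\end{proof}

For $p\le1/2$, the slow mixing is a matter of periodicity, and it disappears when we average over time. Indeed, comparing the time windows $[0,n)$ and $[T,T+n)$ shows that the averages $\frac1n\sum_{t<n}P^t(x,\cdot)$ and $\frac1n\sum_{t<n}P^t(z,\cdot)$ are at distance at most $H/n$. Integrating over $x$ with respect to $\pi$, we see that each such average is within $2H/n$ of $\pi$. By Lemma~\ref{lem:basic}, the averaged law therefore converges in $O(g)$ turns for $p<1/2$ and in $O(g^2)$ turns for $p=1/2$.

\section{A Case Study: Restarting at the Tip}\label{sec:case}

The constants in Theorem~\ref{thm:main} are not meant for numerical use. The market share study of \cite[Section 5]{JPSVV}, however, concerns $s=0$, and its main observation concerns a majority miner. In this regime a direct argument gives small explicit constants.

\begin{proposition}\label{prop:explicit}
Let $p\ge1/2$ and $\varepsilon\in(0,1)$. Every policy in $\calC(g,0)$ satisfies
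\[
\tmix(\varepsilon)\le\Big\lceil\big(g+\tfrac32\big)^2\ln\frac7\varepsilon\Big\rceil,
\qquad\text{and, if }p>\tfrac12,\qquad
\tmix(\varepsilon)\le\Big\lceil\frac{2g}{\delta}+\frac{2}{\delta^2}\ln\frac1\varepsilon\Big\rceil.
\]
\end{proposition}

\begin{proof}
As in \cite{JPSVV}, we drive the chains from all initial states with the same letters. Let $Q_0=g$. A letter $\sL$ sends $Q$ to $\min\{Q+1,g\}$, and a letter $\sW$ sends it to $Q-1$. Let $\sigma$ be the time at which $Q$ reaches $-1$. Since $s=0$, every copy satisfies $D_t\le Q_t$ for $t<\sigma$, so all copies are at $o$ at time $\sigma$. The distance to $\pi$ at time $t$ is therefore at most $\P(\sigma>t)$.

If $p>1/2$ and $t\ge g/\delta$, the inequality $Q_t\le g+S_t$ gives $\P(\sigma>t)\le e^{-(\delta t-g)^2/2t}\le e^{\delta g-\delta^2t/2}$. This proves the second bound. For the first, $\sigma$ is stochastically decreasing in $p$, so we may take $p=1/2$. Let $\omega=\sqrt2/(g+3/2)$ and $\psi(y)=\cos((g+1/2-y)\omega)$. Since $\psi(g+1)=\psi(g)$, the process $\psi(Q_t)/\cos^t\omega$, stopped at $\sigma$, is a martingale. On $\{-1,\dots,g\}$ we have $1/7<\cos\sqrt2\le\psi\le1$. Hence $\P(\sigma>t)\le7\cos^t\omega\le7e^{-t/(g+3/2)^2}$.
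\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{l|r|r|r|r}
$p$ & $0.50$ & $0.55$ & $0.60$ & $0.65$\\ \hline\hline
largest $g$ certified by \eqref{eq:old} & $6$ & $7$ & $8$ & $10$\\
largest $g$ certified by Proposition~\ref{prop:explicit} & $32$ & $430$ & $965$ & $1476$
\end{tabular}
\caption{Gap tolerances for which every policy with $s=0$ has $\tmix(10^{-3})\le10^4$.}
\label{tab:numbers}
\end{table}

Table~\ref{tab:numbers} uses the accuracy and the horizon of \cite[Table 1]{JPSVV}. The revenue curves in that paper involve tolerances up to $g=49$. For $p\ge0.55$, all the corresponding policies mix within this horizon.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:undershoot}]
For $y\in\Z$, let $v_a(y)=\P(\tau\ge a,\ Y_a=y)$ and $N(y)=\sum_{a\ge0}v_a(\theta(a)+1-y)$. The variable $G_a$ is independent of $G_0,\dots,G_{a-1}$ and satisfies $\P(G_a\ge r)=q^r$. Hence
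\[
qN(y)\le\P(\tau<\infty)\le1\quad\text{for }y\le1,\qquad\P(\tau<\infty,\ r_\tau=r)=q^rN(r)\quad\text{for }r\ge2.
\]
In particular, $N$ is finite. The case $r=1$ of the lemma is trivial, so it suffices to show that $N(r)\le4r^2/q$ for $r\ge2$. We do this by bounding the second differences of $N$.

Let $\chi_n$ be the law of $G_0+\dots+G_{n-1}$. Decomposing according to the value of $\tau$, we have
\[
v_a(y)=\chi_a(y-s)-\sum_{a'<a}\sum_{y'}\P(\tau=a',\ Y_{a'+1}=y')\,\chi_{a-a'-1}(y-y').
\]
Write $\nabla^2f(y)=f(y+1)-2f(y)+f(y-1)$. The probabilities $\P(\tau=a',\,Y_{a'+1}=y')$ add up to at most one, so
\[
\|\nabla^2N\|_\infty\le\sum_{a\ge0}\|\nabla^2v_a\|_\infty\le2\sum_{n\ge0}\|\nabla^2\chi_n\|_\infty.
\]
The characteristic function $\phi(t)=p/(1-qe^{it})$ of $G_0$ satisfies $|\phi(t)|^2=p^2/(p^2+q|1-e^{it}|^2)$. By Fourier inversion and the inequality $1/(1-|\phi|)\le2/(1-|\phi|^2)$,
\[
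\sum_{n\ge0}\|\nabla^2\chi_n\|_\infty\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|1-e^{it}|^2}{1-|\phi(t)|}\,dt\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2(p^2+q|1-e^{it}|^2)}{q}\,dt=\frac{2(1+q^2)}{q}\le\frac4q.
\]
Thus $\|\nabla^2N\|_\infty\le8/q$. Since $N(0)$ and $N(1)$ lie in $[0,1/q]$, summing twice gives
\[
N(r)\le N(1)+(r-1)(N(1)-N(0))+\binom r2\frac8q\le\frac{r+4r(r-1)}{q}\le\frac{4r^2}{q}.\qedhere
\]
\end{proof}

\end{document}
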